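\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{Choosing in advance which bundles to break}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the bundles that get broken in a fair distribution can be selected before the shares of the participants are known. We show that any $n$ divisible bundles with $m$ kinds of items can be ordered so that, for any number $r$ of persons and any shares, each person can receive exactly their share of every kind of item while only bundles among the first $O(rm)$ are broken. This is optimal up to a constant factor. We also obtain a Shapley--Folkman lemma for segments: in $\rr^m$, one set of $O(m)$ convexified summands serves all the points of a given segment. The proofs combine a sparsification theorem for sequences of vectors with the balancing lemma behind the recent solution of the Koml\'os conjecture.
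\end{abstract}

\maketitle

\section{Introduction}

An exactly fair distribution of goods usually requires dividing some of them, and many results in fair division show that few divisions are enough. The best known is Alon's \textit{necklace-splitting theorem}, by which $(r-1)m$ cuts suffice to share $m$ measures on an interval equally among $r$ persons \cite{Alon}. For unordered goods with $m$ additive valuations, Goldberg, Hollender, Igarashi, Manurangsi, and Suksompong showed that $(r-1)m$ cuts suffice even if the shares are unequal \cite{GHIMS}. A geometric relative of their result is the \textit{Shapley--Folkman lemma}. It says that any point in the convex hull of a Minkowski sum in $\rr^m$ can be reached after replacing at most $m$ summands by their convex hulls \cite{Starr}.

Recently, Sober\'on studied the distribution of $n$ bundles with $m$ kinds of items, which he presented as cookies with $m$ kinds of frosting \cite{Soberon}. He proved that $r$ children can share every frosting equally, cutting at most $(r-1)m$ cookies, so that each child gets at least about $n/r-rm/2$ full cookies. For $r=m=2$ he also gave an elementary argument with an unusual feature. It begins by naming the two cookies that may be cut, and only afterwards decides what to do with the others.

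In all the general results above, the objects to be divided come out of the proof, and they change when the shares change. In this paper we ask if they can be named first. \textit{Is there a short list of cookies such that, whatever the shares turn out to be, no cookie outside the list has to be cut?} One may think of an estate in which some assets must be made divisible before the claims of the heirs are settled. With one kind of frosting, we can list the cookies that have the most frosting. With several kinds there is no evident notion of a large cookie, and it is not clear that the length of the list can be bounded independently of $n$.

Throughout, a piece of a cookie carries the same fraction of each of its frostings, and sharing a cookie among $k$ children takes $k-1$ cuts. Our main result answers the question, even if the number of children is also unknown.

\begin{theorem}\label{thm:main}
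There is an absolute constant $C$ such that any $n$ cookies with $m$ kinds of frosting can be placed in an order with the following property. For every $r\ge 2$ and all shares $\alpha_1,\dots,\alpha_r\ge 0$ with sum $1$, the cookies can be distributed among $r$ children so that child $j$ gets exactly an $\alpha_j$-fraction of each kind of frosting and
\begin{enumerate}
\item[(i)] only cookies among the first $Crm$ are cut,
\item[(ii)] at most $(r-1)m$ cuts are made, and
\item[(iii)] child $j$ gets at least $\alpha_j(n-Crm)-Cm$ full cookies.
\end{enumerate}
\end{theorem}

Equal shares alone can force us to cut $(r-1)m$ cookies \cite{Soberon}. Therefore (ii) is optimal, and (i) is optimal up to the value of $C$. For equal shares, (iii) gives $n/r-2Cm$ full cookies. This improves on Sober\'on's bound once $r$ exceeds an absolute constant, although it does not give the exact value he conjectured.

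We are not aware of earlier work on this question. In fair division with bounded sharing, the goods to be split are selected once the whole instance is known \cite{BMSS,SS}. In fair division of mixed goods, the set of divisible goods is part of the input \cite{BLLLL}. Here we select that set, and it has to work for a continuum of instances.

Most of the work is in the case of two children, where the amounts of frosting may even be negative.

\begin{theorem}\label{thm:two}
There is an absolute constant $C_0$ such that for any $v_1,\dots,v_n\in\rr^m$ there is a set $S\subset[n]$ with $|S|\le C_0m$ and the following property. For every $\alpha\in[0,1]$ there is $x\in[0,1]^n$ with
\[
\sum_{i=1}^n x_iv_i=\alpha\sum_{i=1}^n v_i\qquad\text{and}\qquad x_i\in\{0,1\}\ \text{ for all } i\notin S.
\]
\end{theorem}

Choosing in advance does have a cost. For a single value of $\alpha$ a set of size $m$ suffices, but Proposition \ref{prop:pentagon} shows that $C_0\ge 4/3$. Theorem \ref{thm:two} also extends the Shapley--Folkman lemma from points to segments.

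\begin{corollary}\label{cor:SF}
Let $A_1,\dots,A_n$ be non-empty subsets of $\rr^m$, and let $I$ be a segment in $\conv(A_1+\dots+A_n)$. Then, there is a set $S\subset[n]$ with $|S|\le(C_0+2)m$ such that
\[
I\subset\sum_{i\in S}\conv A_i+\sum_{i\notin S}A_i.
\]
\end{corollary}

Our methods are not topological. To decide who gets the full cookies we use the balancing lemma behind the proof of the Koml\'os conjecture by Guo, Fang, and Lu \cite{GFL}, in the form given by Karingula and Lovett \cite{KL}. To select the cookies that will repair the resulting errors, we prove the following theorem.

\begin{theorem}\label{thm:sparse}
There is an absolute constant $C_1$ such that the following holds. Let $v_1,\dots,v_n\in\rr^m$, let $\delta,\pi_1,\dots,\pi_n\in(0,1]$, and let $h(p)=\sum_{i=1}^n|\ip p{v_i}|$. Then, there are weights $y_i\in[0,1/\pi_i]$, at most $\sum_i\pi_i+C_1m/\delta^2$ of them non-zero, such that for every $t\le n$ and every $p\in\rr^m$,
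\[
\Bigl|\sum_{i\le t}(y_i-1)\,|\ip p{v_i}|\Bigr|\le\delta h(p)
\qquad\text{and}\qquad
\Bigl|\sum_{i\le t}(y_i-1)\ip p{v_i}\Bigr|\le\delta h(p).
\]
\end{theorem}

The first inequality for $t=n$, with no upper bound on the weights, is the recent theorem of Reis and Rothvoss on linear-size $\ell_1$ sparsifiers \cite{RR}. Theorem \ref{thm:sparse} also controls the vector sum, and it treats all initial segments of the sequence at once, with the error measured against the whole sequence. We need both additions. As in \cite{RR}, the proof tracks the volume of a convex body while segments are added to it and subtracted from it. We use such volumes as barriers in a sequential sampling scheme, modeled on the version by Cohen, Musco, and Pachocki \cite{CMP} of the method of Batson, Spielman, and Srivastava \cite{BSS}.

Section \ref{sec:notation} collects notation and tools. Section \ref{sec:simple} treats one kind of frosting and gives the lower bound on $C_0$. In Section \ref{sec:intuition} we outline the main proof and deduce Theorem \ref{thm:main} from Theorem \ref{thm:two}. We prove Theorems \ref{thm:sparse} and \ref{thm:two} in Section \ref{sec:main}. Section \ref{sec:remarks} contains the proof of Corollary \ref{cor:SF} and some variations of the problem.

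\section{Notation and definitions}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and represent cookie $i$ by the vector $v_i\in\rr^m$ of its amounts of frosting. For $x\in\rr^n$ let $Vx=\sum_ix_iv_i$, and let $b=\sum_iv_i$. Inequalities between vectors are coordinatewise.

A \textit{distribution} is a non-negative $n\times r$ matrix $(x_{ij})$ whose rows have sum $1$. It is \textit{fair} for the shares $\alpha_1,\dots,\alpha_r$ if $\sum_ix_{ij}v_i=\alpha_jb$ for all $j$. Cookie $i$ is a \textit{full} cookie of child $j$ if $x_{ij}=1$. The number of cuts is the number of positive entries minus $n$.

A convex body is a compact convex set with non-empty interior. For a convex body $K\subset\rr^m$ and $v\neq0$, we measure the size of $v$ relative to $K$ by
\[
\sigma_K(v)=\frac{\|v\|\,\vol_{m-1}(K|v^\perp)}{\vol K},
\]
where $K|v^\perp$ is the orthogonal projection of $K$ onto $v^\perp$. We set $\sigma_K(0)=0$. By Cauchy's projection formula $\sigma_K$ is a norm, and $\sigma_{\lambda K}=\sigma_K/\lambda$ for $\lambda>0$. For $a\ge0$ we have
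\begin{equation}\label{eq:chords}
\begin{aligned}
\vol\bigl(K+a[-v,v]\bigr)&=(1+2a\sigma_K(v))\vol K,\\
\vol\bigl((K+av)\cap(K-av)\bigr)&\ge(1-2a\sigma_K(v))\vol K.
\end{aligned}
\end{equation}
Indeed, the first operation lengthens each chord of $K$ parallel to $v$ by $2a\|v\|$, and the second shortens it by at most that amount.

Our main external tool is the following.

\begin{lemma}[Karingula and Lovett {\cite[Lemma 1.4]{KL}}]\label{lem:KL}
Let $X$ be a random vector in $\rr^m$ with finite support, and let $u_1,\dots,u_k\in\rr^m$. Suppose that for each $i$ the total variation distance between $X$ and $X+6u_i$ is at most $1/3$. Then, there are signs $s_i\in\{-1,1\}$ such that $\ee X+\sum_is_iu_i$ lies in the convex hull of the support of $X$.
\end{lemma}

We use it through the next consequence. The discretization in its proof is the one in \cite{KL}, and the passage from signs to rounding is due to Lov\'asz, Spencer, and Vesztergombi \cite{LSV}.

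\begin{lemma}\label{lem:round}
Let $K=-K$ be a convex body in $\rr^m$, let $\theta>0$, and suppose $\sigma_K(u_i)\le\theta$ for $i=1,\dots,k$. Then, for every $x\in[0,1]^k$ there is $\chi\in\{0,1\}^k$ with $\sum_i(\chi_i-x_i)u_i\in18\theta K$.
\end{lemma}

\begin{proof}
Let $K'=18\theta K$. We first show that some signed sum of the $u_i$ lies in $K'$. Rational vectors are dense in $\{u:\sigma_K(u)\le\theta\}$, the set $K'$ is closed, and there are finitely many choices of signs. Hence we may assume that the $u_i$ are rational.

Let $X$ be uniform on $K'$. By \eqref{eq:chords} with $a=3$, the total variation distance between $X$ and $X+6u_i$ is at most $6\sigma_{K'}(u_i)\le1/3$. Take a grid $N^{-1}\zz^m$ containing every $u_i$, and round $X$ to the nearest grid point. Rounding commutes with translation by $6u_i$, so it does not increase these distances. The rounded vector has finite support and mean zero. By Lemma \ref{lem:KL}, some signed sum is within distance $\sqrt m/N$ of $K'$. Since $N$ can be arbitrarily large, some signed sum lies in $K'$. The same holds for every subfamily of the $u_i$.

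Now suppose that all coordinates of $x$ are multiples of $2^{-\ell}$, with $\ell\ge1$. Take signs for the subfamily where $x_i$ is an odd multiple of $2^{-\ell}$, and add $\pm2^{-\ell}$ to these coordinates accordingly. The new vector is in $[0,1]^k$, its coordinates are multiples of $2^{1-\ell}$, and $\sum_ix_iu_i$ has changed by an element of $2^{-\ell}K'$. Repeating this, we reach $\chi\in\{0,1\}^k$ with total change in $K'$. The case of general $x$ follows by taking limits.
\end{proof}

We also need a standard fact on log-concave measures (see \cite[Section 2.4]{BGVV}). It does not require the measure to be centered.

\begin{lemma}[Borell \cite{Borell}]\label{lem:Borell}
There is an absolute constant $L\ge1$ such that the following holds. If $P$ is a random vector in $\rr^m$ with a log-concave density, $v\ne0$, and $\xi=\ip Pv$, then $\rho=\ee|\xi|$ is positive and finite, and $\ee\exp(|\xi|/(L\rho))\le2$.
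\end{lemma}

\section{Simple cases and a lower bound}\label{sec:simple}

For $m=1$, it is enough to list the $r-1$ cookies with the most frosting (compare \cite{BMSS}). Hand out the other cookies one at a time. When the next one has an amount $c$ of frosting, the children are still owed at least $c+(r-1)c$ in total. Some child is owed at least $c$, and takes the cookie. At the end, we cut the listed cookies to pay what is still owed.

One could hope that a list of $(r-1)m$ cookies is always enough. This already fails for $r=2$ and $m=3$.

\begin{proposition}\label{prop:pentagon}
For every $m$ there are non-negative vectors in $\rr^m$ for which any set $S$ with the property in Theorem \ref{thm:two} has at least $m+\lfloor m/3\rfloor$ elements.
\end{proposition}

\begin{proof}
First let $m=3$. For $k\in\zz_5$, let $u_k=(\cos\frac{2\pi k}5,\sin\frac{2\pi k}5)$ and $v_k=(1,(1,1)+u_k)$. Then $Vx=\alpha b$ means that $\sum_kx_k=5\alpha$ and $\sum_kx_ku_k=0$. Suppose that a set $S$ with three elements works.

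For $0<\alpha<1/5$ no coordinate of $x$ equals $1$, so $x$ is supported on $S$. The triangle with vertices $u_k$, $k\in S$, must then contain the origin. After a rotation, $S=\{0,2,3\}$.

For $\alpha=1/2$, the numbers $z_k=2x_k-1\in[-1,1]$ satisfy $\sum_kz_k=0$ and $\sum_kz_ku_k=0$. Thus $z_k=A\cos\frac{4\pi k}5+B\sin\frac{4\pi k}5$ for some reals $A,B$. We also have $z_1,z_4\in\{-1,1\}$. If $z_1=z_4$, then $B=0$ and $|z_0|=1/\cos\frac\pi5>1$. If $z_1=-z_4$, then $A=0$ and $|z_2|=\sin\frac{2\pi}5/\sin\frac\pi5>1$. Both are impossible, so $|S|\ge4$.

For general $m$, take $\lfloor m/3\rfloor$ copies of this example on disjoint triples of frostings, and put each remaining frosting on a cookie of its own.
\end{proof}

\section{Idea of the main proof and reduction to two children}\label{sec:intuition}

To prove Theorem \ref{thm:two}, we would like to give the first child an $\alpha$-fraction of every cookie, round the fractions outside $S$ to $0$ or $1$, and repair the error by adjusting the fractions in $S$. The difficulty is that $\alpha$ can be arbitrarily small. A child with a small share cannot take a large cookie whole, and holds too little of $S$ to repair a large error. Thus $S$ has to stand in for the large cookies, and the meaning of ``large'' depends on $\alpha$.

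We will sort the cookies by their size relative to the zonotope $\sum_i[-v_i,v_i]$. The large cookies then form an initial segment, and Theorem \ref{thm:sparse} gives one set $S$ that stands in for every initial segment. The child is paid in installments $2^{-k}b$. With each installment we round the cookies whose size is of order $2^{-k}$, and the installment is flexible enough to cancel the rounding error.

Before carrying this out, we show that the case of two children implies the general case. We split the cookies in advance into $O(r)$ equal trays, and later arrange that no tray is shared by more than two children. The arrangement is a variant of Walker's alias method \cite{Walker} that also limits the number of trays each child uses.

\begin{lemma}\label{lem:alias}
Let $N\ge3r$ be an integer, and let $a_1,\dots,a_r\ge0$ have sum $N$. Then, $N$ trays of size $1$ can be divided so that child $j$ gets a total amount $a_j$, each tray goes to at most two children, and child $j$ takes from at most $2a_j+2$ trays.
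\end{lemma}

\begin{proof}
We first serve, one at a time, the children with $0<a_j<1$. Such a child takes $a_j/2$ from each of two new trays. The rest of both trays goes to a child who is still owed at least $3$. There is such a child: after $k$ of these steps, the unused trays have total size $N-2k\ge3(r-k)$, and this is owed to at most $r-k$ children. That child takes more than $1/2$ from each of the two trays, and is still owed at least $1$ afterwards.

Now each child is owed either $0$ or at least $1$. Place the unused trays as consecutive unit intervals on a line, and give the children consecutive intervals of the lengths they are owed. Each tray has at most one division point in its interior. If child $j$ was owed $a'$ at this stage, they use at most $2(a_j-a')+(a'+2)\le2a_j+2$ trays in total.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, assuming Theorem \ref{thm:two}]
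We count the dough as one more kind of frosting, so let $d=m+1$ and $w_i=(v_i,1)\in\rr^d$. A \textit{tray} is a vector $z\in[0,1]^n$. Its set of full cookies is $F(z)=\{i:z_i=1\}$, and its amount of \textit{crumbs} is $\sum_{i\notin F(z)}z_i$.

We can halve a tray $z$ as follows. Take a vertex $x$ of the non-empty polytope
\[
\Bigl\{x\in[0,1]^{F(z)}:\sum_{i\in F(z)}x_iw_i=\frac12\sum_{i\in F(z)}w_i\Bigr\}.
\]
It has at most $d$ fractional coordinates. The two halves have coordinates $x_i$ and $1-x_i$ on $F(z)$, and $z_i/2$ elsewhere. If $z$ has at most $2d$ crumbs, then so does each half. Start with $(1,\dots,1)$ and halve repeatedly. For every power of two $N$ we obtain $N$ trays with sum $(1,\dots,1)$. Each has $\sum_iz_iw_i=\frac1N\sum_iw_i$ and at most $2d$ crumbs, and all but at most $(N-1)d$ cookies are full in some tray.

Apply Theorem \ref{thm:two} to $(w_i)_{i\in F(z)}$ for each of these $N$ trays. Let $S_N$ be the union of the resulting sets and of the set of cookies that are full in no tray, so $|S_N|\le(C_0+1)Nd$. Any of the trays can now be split into two parts, in any ratio and exactly in all $d$ coordinates, without cutting a cookie outside $S_N$. We split its full cookies by Theorem \ref{thm:two} and its crumbs proportionally. Each part has at most $(C_0+2)d$ crumbs.

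Order the cookies by listing $S_1$, then the new elements of $S_2,S_4,S_8,\dots$, and then any other cookies. The set $S_N$ lies among the first $2(C_0+1)Nd$ cookies. Let $C=24(C_0+2)$.

Given $r$ and the shares, let $N$ be the power of two with $3r\le N<6r$. Divide the $N$ trays as in Lemma \ref{lem:alias} with $a_j=N\alpha_j$. This gives a fair distribution $(x_{ij})$ that only cuts cookies of $S_N$. Since $d\le2m$, it satisfies (i). Child $j$ gets $\alpha_jn$ dough, of which at most
\[
(2N\alpha_j+2)(C_0+2)d\le Crm\alpha_j+Cm
\]
is in crumbs. This proves (iii).

Finally, consider the polytope of fair distributions that vanish wherever $(x_{ij})$ does. It is defined by non-negativity and $n+(r-1)m$ linear equations in the remaining entries, since the equations of the last child follow from the others. A vertex has at most $n+(r-1)m$ positive entries, so it satisfies (ii). Every full cookie stays full and keeps its owner, so (i) and (iii) still hold.
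\end{proof}

\section{Main proof}\label{sec:main}

In Theorems \ref{thm:two} and \ref{thm:sparse} we may discard zero vectors and replace $\rr^m$ by the span of the others. Hence we assume that the $v_i$ are non-zero and span $\rr^m$. Then
\[
Z=\sum_{i=1}^n[-v_i,v_i]
\]
is a convex body, and its support function is $h(p)=\sum_i|\ip p{v_i}|$.

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $\varepsilon=\delta/2\le1/2$ and $A=16L^2$, with $L$ as in Lemma \ref{lem:Borell}. We choose the weights at random, one at a time. Given $y_1,\dots,y_t$, define
\begin{gather*}
g_t(p)=\varepsilon h(p)+\varepsilon\sum_{i\le t}|\ip p{v_i}|,\\
f_t(p)=\sum_{i\le t}(y_i-1)|\ip p{v_i}|,\qquad e_t=\sum_{i\le t}(y_i-1)v_i.
\end{gather*}
The function $g_t\le\delta h$ is the error we allow at time $t$. We measure the room that is left by
\begin{gather*}
K_t^\pm=\{x\in\rr^m:\ip px\le g_t(p)\pm f_t(p)\text{ for all }p\in\rr^m\},\\
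W_t=\int_{\rr^m}\exp\bigl(\ip p{e_t}-g_t(p)\bigr)\,dp.
\end{gather*}
As a function of $e_t$, the quantity $\log W_t$ is, up to normalization, the universal barrier of Nesterov and Nemirovskii \cite{NN} for the body with support function $g_t$. We say that time $t$ is \textit{good} if $K_t^+$ and $K_t^-$ have positive volume and $W_t<\infty$. In that case, let
\[
\Phi_t=\log\vol K_t^++\log\vol K_t^--\log W_t.
\]
Time $0$ is good, and $K_0^\pm=\varepsilon Z$.

If time $t$ is good, both inequalities of the theorem hold for $t$. Indeed, the sets $K_t^\pm$ are non-empty, convex, and symmetric, so they contain the origin. This gives $|f_t|\le g_t$. If $\ip p{e_t}>g_t(p)$ for some $p$, the integrand of $W_t$ would exceed $1$ on an open cone, which is impossible. Since $g_t$ is even, we get $|\ip p{e_t}|\le g_t(p)$.

If time $n$ is good, then $g_n\pm f_n\le2g_n=4\varepsilon h$, so $K_n^\pm\subset4\varepsilon Z$. By symmetry,
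\[
W_n=\int_{\rr^m}\cosh\ip p{e_n}\,e^{-2\varepsilon h(p)}\,dp\ge2^{-m}W_0.
\]
Therefore
\begin{equation}\label{eq:total}
\Phi_n-\Phi_0\le5m\log2\le4m.
\end{equation}

We now describe the choice of $y=y_t$, assuming that time $t-1$ is good. Write $v=v_t$. Let $P$ be a random vector whose density is proportional to the integrand of $W_{t-1}$. This density is log-concave because $g_{t-1}$ is convex. Set
\[
\xi=\ip Pv,\qquad\rho=\ee|\xi|,\qquad\sigma^\pm=\sigma_{K_{t-1}^\pm}(v),\qquad s_t=\max\{\sigma^+,\sigma^-,\rho\},
\]
and
\[
q=q_t=\min\{1,\ \pi_t+As_t/\varepsilon\}.
\]
Independently of $P$, let $y=1/q$ with probability $q$, and $y=0$ otherwise. Note that $y\le1/\pi_t$. We claim that time $t$ is good for every possible outcome, and that
\begin{equation}\label{eq:gain}
\ee\bigl[\Phi_t-\Phi_{t-1}\mid y_1,\dots,y_{t-1}\bigr]\ge\frac{\varepsilon}{4A}\min\{1,s_t\}.
\end{equation}

To prove the claim, let $a^\pm=\varepsilon\pm(y-1)$. Then
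\begin{equation}\label{eq:moments}
\ee a^\pm=\varepsilon,\qquad\ee(a^\pm)^2=\varepsilon^2+\frac1q-1\le\frac1q,\qquad|a^\pm|\le\frac2q.
\end{equation}
The function defining $K^\pm_t$ differs from the one defining $K^\pm_{t-1}$ by $a^\pm|\ip pv|$. If $a^\pm\ge0$, then $K_t^\pm\supset K_{t-1}^\pm+a^\pm[-v,v]$. If $a^\pm<0$, then $K_t^\pm=(K_{t-1}^\pm+a^\pm v)\cap(K_{t-1}^\pm-a^\pm v)$. By \eqref{eq:chords} and the definition of $W_t$,
\begin{equation}\label{eq:ratios}
\frac{\vol K_t^\pm}{\vol K_{t-1}^\pm}\ge1+2a^\pm\sigma^\pm,\qquad
\frac{W_t}{W_{t-1}}=\ee_P\,e^\eta,\quad\text{where }\eta=(y-1)\xi-\varepsilon|\xi|.
\end{equation}
Observe that $\eta=-a^-|\xi|$ if $\xi\ge0$, and $\eta=-a^+|\xi|$ if $\xi<0$.

\smallskip
\textit{Case 1: $q<1$.} Here $s_t/q\le\varepsilon/A$. By \eqref{eq:moments} we have $|2a^\pm\sigma^\pm|\le4\varepsilon/A\le1/2$, so both volumes stay positive. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
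\[
\ee\log\frac{\vol K_t^\pm}{\vol K_{t-1}^\pm}\ge2\varepsilon\sigma^\pm-\frac{4(\sigma^\pm)^2}q\ge\varepsilon\sigma^\pm.
\]
Let $\zeta=|\xi|/(2L\rho)$, so $\ee e^{2\zeta}\le2$ by Lemma \ref{lem:Borell}. As $q\ge4L\rho$, we have $|\eta|\le2|\xi|/q\le\zeta$. In particular, $W_t$ is finite. We now use
\[
e^\eta\le1+\eta+\tfrac12\eta^2e^{\zeta}\qquad\text{and}\qquad\xi^2=4L^2\rho^2\zeta^2\le8L^2\rho^2e^\zeta.
\]
Averaging first over $y$ with \eqref{eq:moments} and then over $P$, we obtain
\[
\ee\frac{W_t}{W_{t-1}}\le1-\varepsilon\rho+\frac{\ee[\xi^2e^\zeta]}{2q}\le1-\varepsilon\rho+\frac{8L^2\rho^2}q\le1-\frac{\varepsilon\rho}2.
\]
By Jensen's inequality, $\ee[-\log(W_t/W_{t-1})]\ge\varepsilon\rho/2$. The expected increase of $\Phi$ is thus at least $\varepsilon s_t/2$, which implies \eqref{eq:gain}.

\smallskip
\textit{Case 2: $q=1$.} Here $y=1$, $a^\pm=\varepsilon$, and $\eta=-\varepsilon|\xi|$. By \eqref{eq:ratios}, time $t$ is good and none of the three terms of $\Phi$ decreases. The volume terms increase by at least $\log(1+2\varepsilon\sigma^\pm)\ge\varepsilon\min\{1,\sigma^\pm\}$. Lemma \ref{lem:Borell} gives $\ee\xi^2\le4L^2\rho^2$. By the Paley--Zygmund inequality, $|\xi|\ge\rho/2$ with probability at least $1/(16L^2)=1/A$. Hence
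\[
-\log\frac{W_t}{W_{t-1}}\ge1-\ee e^{-\varepsilon|\xi|}\ge\frac{1-e^{-\varepsilon\rho/2}}A\ge\frac\varepsilon{4A}\min\{1,\rho\}.
\]
This gives \eqref{eq:gain} and proves the claim.

\smallskip
The process has finitely many outcomes, and in each of them all times are good. It remains to count the non-zero weights. Since $A/\varepsilon\ge1$, we have $q_t\le\pi_t+(A/\varepsilon)\min\{1,s_t\}$. By \eqref{eq:gain} and \eqref{eq:total}, the expected number of non-zero weights is
\[
\ee\sum_tq_t\le\sum_t\pi_t+\frac{4A^2}{\varepsilon^2}\,\ee[\Phi_n-\Phi_0]\le\sum_t\pi_t+\frac{64A^2m}{\delta^2}.
\]
Some outcome has at most this many, so we can take $C_1=64A^2$.
\end{proof}

We can now select the cookies that may be cut.

\begin{proof}[Proof of Theorem \ref{thm:two}]
The \textit{size} of cookie $i$ is $\tau_i=\sigma_Z(v_i)>0$. The volume of $\sum_it_i[-v_i,v_i]$ is a homogeneous polynomial of degree $m$ in $t_1,\dots,t_n\ge0$. By \eqref{eq:chords}, its $i$-th partial derivative at $(1,\dots,1)$ is $2\tau_i\vol Z$. Euler's identity gives
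\[
\sum_i\tau_i=\frac m2.
\]
Number the cookies so that $\tau_1\ge\dots\ge\tau_n$. The \textit{level} of cookie $i$ is the integer $\ell(i)$ with
\[
2^{-\ell(i)-1}<36\tau_i\le2^{-\ell(i)}.
\]
Apply Theorem \ref{thm:sparse} with $\delta=1/4$ and $\pi_i=\min\{1,1152\,\tau_i\}$, and define
\[
S=\{i:y_i\ne0\}\cup\{i:\ell(i)\le4\}.
\]
We have $\sum_i\pi_i\le576m$. A cookie of level at most $4$ has $\tau_i>1/1152$, so there are at most $576m$ of them. Therefore $|S|\le C_0m$ with $C_0=1152+16C_1$.

For each integer $k$, define $y^k\in\rr^n$ by $y_i^k=y_i$ if $\ell(i)\le k$, and $y_i^k=1$ otherwise. These vectors have three properties.
\begin{enumerate}
\item[(a)] If $i\notin S$ and $\ell(i)\le k$, then $y_i^k=0$.
\item[(b)] Every point of $b+\frac12Z$ equals $Vz$ for some $z$ with $0\le z\le2y^k$.
\item[(c)] For every $i$, we have $\sum_{k\ge4}2^{1-k}y_i^k\le\frac12$.
\end{enumerate}
Property (a) holds by the definition of $S$. For (b), the cookies of level at most $k$ form an initial segment. In terms of support functions, the two inequalities of Theorem \ref{thm:sparse} give
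\begin{equation}\label{eq:contain}
\sum_iy_i^k[-v_i,v_i]\supset\tfrac34Z\qquad\text{and}\qquad Vy^k-b\in\tfrac14Z.
\end{equation}
Thus $\{Vz:0\le z\le2y^k\}=Vy^k+\sum_iy_i^k[-v_i,v_i]$ contains $b+\frac12Z$.

For (c), the terms with $y_i^k\le1$ add up to at most $\sum_{k\ge4}2^{1-k}=1/4$. If $y_i^k>1$, then $k\ge\ell(i)$ and $\pi_i<1$, so $y_i^k\le1/(1152\,\tau_i)$. Since $2^{-\ell(i)}<72\tau_i$, these terms add up to at most
\[
\frac{4\cdot2^{-\ell(i)}}{1152\,\tau_i}\le\frac14.
\]

Now let $\alpha$ be given. The case $\alpha=0$ is trivial, and we can exchange the roles of the two children, so assume $0<\alpha\le1/2$. For a suitable $k_0\ge4$, we construct vectors $x^k\in\rr^n$ for $k\ge k_0$ such that
\begin{enumerate}
\item[(A)] $Vx^k=(\alpha-2^{-k})b$,
\item[(B)] $x_i^k\in\{0,1\}$ whenever $i\notin S$ and $\ell(i)\le k$, and
\item[(C)] $0\le x_i^k\le\frac12+\sum_{j=k_0}^k2^{1-j}y_i^j$ for all other $i$.
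\end{enumerate}
By (c), such vectors lie in $[0,1]^n$.

If $\alpha\ge1/8$, let $k_0=4$ and let every coordinate of $x^{k_0}$ be $\alpha-1/16$. Conditions (A) and (C) hold, and (B) is vacuous because $S$ contains all cookies of level at most $4$.

If $\alpha<1/8$, let $k_0\ge4$ be the integer with $2^{-k_0}\le\alpha<2^{1-k_0}$. By (b), there is $z$ with $0\le z\le2y^{k_0}$ and $Vz=b$. Let $x^{k_0}=(\alpha-2^{-k_0})z$. Conditions (A) and (C) hold, and (B) follows from (a).

Suppose that $k>k_0$ and that $x^{k-1}$ has been constructed. The cookies of level $k$ have size at most $2^{-k}/36$. By Lemma \ref{lem:round} with $K=Z$, we can round the coordinates $x_i^{k-1}$ with $i\notin S$ and $\ell(i)=k$ to $0$ or $1$ so that the resulting vector $\tilde x$ satisfies
\[
u=V\tilde x-Vx^{k-1}\in2^{-k-1}Z.
\]
Then $b-2^ku\in b+\frac12Z$. By (b), there is $z$ with $0\le z\le2y^k$ and $Vz=b-2^ku$. Define
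\[
x^k=\tilde x+2^{-k}z.
\]
We have $Vx^k=Vx^{k-1}+2^{-k}b$, which gives (A). By (a), the vector $z$ vanishes on the coordinates in (B), so (B) holds. Every other coordinate is unaffected by the rounding and increases by at most $2^{1-k}y_i^k$, which gives (C).

Finally, let $x\in[0,1]^n$ be a limit point of the sequence $(x^k)$. By (A) we have $Vx=\alpha b$, and by (B) we have $x_i\in\{0,1\}$ for every $i\notin S$.
\end{proof}

\section{Remarks}\label{sec:remarks}

We first deduce the Shapley--Folkman lemma for segments.

\begin{proof}[Proof of Corollary \ref{cor:SF}]
Let $a$ and $a'$ be the endpoints of $I$. By the Shapley--Folkman lemma, we can write $a=\sum_ia_i$ and $a'=\sum_ia_i'$ with $a_i,a_i'\in\conv A_i$, so that $a_i,a_i'\in A_i$ for all $i$ outside a set $T$ of at most $2m$ indices. Apply Theorem \ref{thm:two} to $v_i=a_i'-a_i$, and let $S$ be the union of $T$ and the resulting set. Every point of $I$ then has the form $\sum_i\bigl((1-x_i)a_i+x_ia_i'\bigr)$, with $x\in[0,1]^n$ and $x_i\in\{0,1\}$ for $i\notin S$. The $i$-th term is in $\conv A_i$, and it is in $A_i$ if $i\notin S$.
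\end{proof}

It matters that each child asks for the same fraction of every frosting. If a child may ask for any feasible combination of frostings, no cookie can be left off the list, even for $m=2$. Let $v_i=(1,i)$ for $i\in[n]$, and suppose the child asks for $v_1+\dots+v_{k-1}+\frac12v_k$. The functional $(s,t)\mapsto ks-t$ takes the value $k-i$ on $v_i$, so this request maximizes it over $\{Vx:x\in[0,1]^n\}$. This forces $x_i=1$ for $i<k$ and $x_i=0$ for $i>k$, and then $x_k=1/2$. In particular, Corollary \ref{cor:SF} fails if $I$ is replaced by the whole convex hull. The obstruction disappears if the requests stay away from the boundary.

\begin{proposition}
Let $v_1,\dots,v_n\in\rr^m$ and $0<\gamma\le1/2$. There is a set $S\subset[n]$ of size $O(m/\gamma)$ such that for every $x\in[\gamma,1-\gamma]^n$ there is $x'\in[0,1]^n$ with $Vx'=Vx$ and $x_i'\in\{0,1\}$ for all $i\notin S$.
\end{proposition}

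\begin{proof}
We use the notation from the proof of Theorem \ref{thm:two}, now with $\pi_i=\min\{1,288\tau_i/\gamma\}$. Let $k_0$ be the integer with $\gamma/4<2^{-k_0}\le\gamma/2$, and let $S=\{i:y_i\ne0\}\cup\{i:\ell(i)\le k_0\}$. Cookies of level at most $k_0$ have size greater than $\gamma/288$, so $|S|\le288m/\gamma+16C_1m$.

For $k=k_0+1,k_0+2,\dots$ up to the last level, round the coordinates outside $S$ of level $k$ by Lemma \ref{lem:round}. The error lies in $2^{-k-1}Z$. By \eqref{eq:contain}, we can cancel it by changing each coordinate $i$ by at most $2^{-k}y_i^k$. By (a), this does not affect any rounded coordinate. As in the proof of (c), the corrections to coordinate $i$ add up to at most
\[
2^{-k_0}+2^{1-\ell(i)}\frac{\gamma}{288\tau_i}\le\gamma,
\]
so all coordinates stay in $[0,1]$.
\end{proof}

We assumed that the frosting is spread evenly on each cookie. Suppose instead that each frosting is a non-atomic finite measure on each cookie. By Lyapunov's convexity theorem, a cookie can still be partitioned into measurable pieces that carry prescribed fractions of all its frostings at once \cite{DS}. Hence (i) and (iii) in Theorem \ref{thm:main} hold in this setting, and at most $(r-1)m$ cookies are divided. Unlike in \cite{Soberon}, we do not claim that these pieces can be cut by hyperplanes.

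Two questions remain open. Our value of $C_0$ is very large, while Proposition \ref{prop:pentagon} only gives $C_0\ge4/3$, and we do not know whether a list of $2m$ cookies always suffices for two children. Also, our construction uses volumes of convex bodies with many facets, and we do not know whether a list of length $O(m)$ can be found in polynomial time.

\end{document}
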